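# Rigidity and Rank of Hessian Maps in Pruned Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of the loss Hessian is often read as the effective number of parameters of a neural network. We ask which parameters these are: when weights are removed, does the rank survive? The answer lies in the rigidity theory of bipartite graphs. For $N$ samples, standard smooth activations, and any mask with fan-in at least $N$, we express the generic Hessian rank exactly through the rigidity ranks of the layers. A deep linear network with narrowest width $q$ keeps its dense rank if and only if every layer is rigid in dimension $q$. Along rigid masks, a given network can be pruned without changing its activations, its gradient, or its numbers of positive and negative Hessian eigenvalues. For random regular masks and $N,q\ge2$, the critical fan-in is exactly $2N$, or $2q$ in the linear case.

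## 1 Introduction

The Hessian of a wide neural network is highly singular. Singh, Bachmann and Hofmann [1] quantified this for deep linear networks with widths $M_0,\dots,M_L$. They proved upper bounds, and found empirically that the rank equals

$$R=\sum_{l=1}^L q\,(M_l+M_{l-1}-q),\qquad q=\min_l M_l. \tag{1}$$

They interpret $R$ as an effective number of parameters, and cite the success of pruning as related evidence of redundancy.

A count, however, does not say which weights are dispensable. Is there a subnetwork with only $R$ weights whose Hessian still has rank $R$? Can it be recognized from its wiring? Would random wiring do?

Our starting point is the Kronecker-structured matrix $\mathbf Z$ on which the proofs in [1] rest. It is the transposed rigidity matrix of a complete bipartite graph. Each summand of (1) is then Maxwell's count: $q$ degrees of freedom per neuron, less $q^2$ trivial motions. This observation yields an upper bound for every mask. The converse is less evident, because the Hessian is indefinite and couples all layers, so cancellations may create further null vectors. In sparse linear networks they sometimes do. *Our key result is that saturating activations exclude such cancellations, so that the Hessian rank is determined by the rigidity ranks of the individual layers.*

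**Contributions.**

- Section 3: We show that the Hessian of a masked network factors through the rigidity matrices of its layers.
- Section 4.2: For smooth activations, we find the exact rank and null space for all masks with fan-in at least $N$.
- Section 4.3: For linear networks, we characterize the masks that retain the rank (1).
- Section 5.1: We show that pruning along rigid masks preserves the signals and the signs of the non-zero Hessian eigenvalues.
- Section 5.2: We find the exact critical fan-in of random regular masks.

**Related work.** The rank analysis of [1] was extended to convolutional networks in [2]. Gesmundo [3] proved that the trace of a product of square matrices has a generically non-singular Hessian. Recent work explains zero and near-zero eigenvalues through symmetry [4, 5]. We know of no earlier rank formula for general masks. Layerwise pruning methods such as [6] adjust the surviving weights to reproduce the forward signals; Section 5.1 reproduces the backward signals as well.

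The notion of rigidity that we use, including its stresses, comes from matrix completion [7, 8] and from Kalai, Nevo and Novik [9]. For generic factors, the degree threshold $2q$ was conjectured in [8], and $O(\max(q,\log m))$ random entries per column were shown to suffice in [10] for matrices with $m$ rows and enough columns. In the related theory of generic bar-joint frameworks, [11] determines the threshold degree up to a constant factor, and [12] determines the rank to leading order. Our application needs the exact rank at prescribed, possibly non-generic signals. The strategy of finding a large rigid part in the closure and then absorbing the rest is due to Lew, Nevo, Peled and Raz [13].

## 2 Setup and Formalism

**General notation.** We write $\odot$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $x_+=\max(x,0)$. "Almost every" (a.e.) refers to Lebesgue measure.

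**Masked networks.** A network has depth $L\ge2$ and widths $M_0=d,M_1,\dots,M_L=K$. The *mask* of layer $l$ is a bipartite graph $E^l\subseteq[M_l]\times[M_{l-1}]$, and the weight matrix $W^l\in\mathbb R^{E^l}$ vanishes outside it. If $(v,u)\in E^l$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. The *fan-in* of a neuron is its number of parents.

The parameter $\theta=(W^1,\dots,W^L)$ has $p=\sum_l|E^l|$ entries. For inputs $X\in\mathbb R^{d\times N}$ and arbitrary targets $Y$, put

$$A^0=X,\qquad P^l=W^lA^{l-1},\qquad A^l=\sigma(P^l),\qquad \mathcal L=\tfrac12\|P^L-Y\|^2 .$$

The Hessian $H_{\mathcal L}$ is taken with respect to the $p$ surviving weights. As in [1], it is the sum of the outer-product Hessian $H_o$ and the functional Hessian $H_f$.

**Backpropagation.** The matrices $B^l=\partial\mathcal L/\partial P^l$ satisfy

$$B^L=P^L-Y,\qquad C^{l-1}=(W^l)^\top B^l,\qquad B^{l}=\sigma'(P^l)\odot C^l\quad(l<L).$$

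We call the rows $a_u$ of $A^{l-1}$ and $b_v$ of $B^l$ the *signals* of layer $l$. The gradient entry at $(v,u)$ is $\langle b_v,a_u\rangle$.

## 3 Hessian Maps of Masked Networks

### 3.1 Hessian structure

A perturbation $\Delta=(\Delta^1,\dots,\Delta^L)$ has *loads*

$$U^l=\Delta^lA^{l-1},\qquad V^l=(\Delta^l)^\top B^l.$$

Its first-order effect on the forward pass is given by $\dot A^0=0$, $\dot P^l=U^l+W^l\dot A^{l-1}$ and $\dot A^l=\sigma'(P^l)\odot\dot P^l$.

**Proposition 1.** *If $\sigma$ is $C^2$ near all pre-activations, then*

$$H_{\mathcal L}[\Delta,\Delta]=\|\dot P^L\|^2+\sum_{l=1}^{L-1}\big\langle\sigma''(P^l)\odot C^l,\ \dot P^l\odot\dot P^l\big\rangle+2\sum_{l=2}^L\langle V^l,\dot A^{l-1}\rangle. \tag{2}$$

The first term is $H_o$ and the rest is $H_f$. Both depend on $\Delta$ only through its loads. All proofs are in the Supplementary Material.

### 3.2 Rigidity of a layer

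For $A\in\mathbb R^{M'\times q}$, $B\in\mathbb R^{M\times q}$ and $E\subseteq[M]\times[M']$, define

$$Z_E(A,B):\ \mathbb R^E\ni\Delta\longmapsto(\Delta A,\ \Delta^\top B).$$

For the complete mask, this is the matrix $\mathbf Z$ of [1] up to the order of its rows. Its transpose is the Jacobian of $(A,B)\mapsto(BA^\top)|_E$. Elements of its kernel are called *self-stresses*.

The mask $E$ is *rigid at $(A,B)$* if $Z_E(A,B)$ has the same image as for the complete mask. The *rigidity rank* $\rho_q(E)$ is the maximum of $\operatorname{rk}Z_E(A,B)$ over $(A,B)$. For the complete mask it equals

$$MM'-(M-q)_+(M'-q)_+,$$

and $E$ is *$q$-rigid* if it attains this value. For example, $\rho_1(E)$ is the number of vertices minus the number of connected components.

Since (2) factors through the loads and does not involve $V^1$, every masked network satisfies

$$\operatorname{rk}H_{\mathcal L}\le NM_1+\sum_{l=2}^L\rho_N(E^l). \tag{3}$$

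## 4 Main result: The Hessian rank under pruning

**Preliminaries.** For non-linear networks we make two assumptions.

**Assumption A1 (Saturation).** The activation $\sigma$ is real analytic and non-constant, $\sigma'$ is bounded, and $|x|^j\sigma'(x)\to0$ as $x\to-\infty$ for every $j$.

This covers tanh, sigmoid, softplus, GELU and SiLU.

**Assumption A2 (Fan-in).** Every non-input neuron has at least $N$ parents, and every hidden neuron has a child. For each first-layer neuron, the rows of $X$ indexed by its parents span $\mathbb R^N$.

### 4.1 Analytical tool

Instead of manipulating the Hessian, we follow a null vector to infinity. A classical property of degenerate gradient maps permits this (see [14]).

**Lemma 2.** *Let $f:\mathbb R^p\to\mathbb R$ be analytic, and let $\nabla^2f$ have constant rank near $\theta$. If $\nabla^2f(\theta)\Delta=0$, then $\nabla f(\theta+t\Delta)=\nabla f(\theta)$ for all $t\in\mathbb R$.*

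Along such a line, the first pre-activation to move would saturate, and its backward signal would vanish. A constant gradient rules this out.

### 4.2 Rank for smooth activations

**Theorem 3.** *Under A1 and A2, for a.e. $\theta$, the null space of $H_{\mathcal L}$ consists exactly of those $\Delta$ for which $\Delta^1X=0$ and each $\Delta^l$ with $l\ge2$ is a self-stress of $E^l$ at $(A^{l-1},B^l)$. Moreover,*

$$\boxed{\ \operatorname{rk}H_{\mathcal L}=NM_1+\sum_{l=2}^L\rho_N(E^l).\ }$$

The rank therefore depends neither on the activation nor on the targets. It also does not depend on how the masks of consecutive layers are aligned.

**Corollary 4.** *Assume A1, linearly independent inputs, a dense first layer, and hidden widths at least $N$. Arbitrary masks $E^2,\dots,E^L$ retain the generic rank of the dense network if and only if they are all $N$-rigid.*

For masks of constant fan-in, the sample sizes not covered by A2 can also be settled.

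**Corollary 5.** *Assume A1. If every non-input neuron has exactly $k$ parents, where $1\le k\le N$, and every hidden neuron has a child, then $H_{\mathcal L}$ is non-singular for a.e. $(X,\theta)$.*

### 4.3 Rank for linear networks

For linear networks the narrowest width takes the place of $N$. Neither the fan-in nor the sample size is restricted.

**Theorem 6.** *Let $\sigma=\mathrm{id}$, $XX^\top\succ0$ and $q=\min_lM_l$. For all masks and all $\theta$,*

$$\operatorname{rk}H_{\mathcal L}\le\sum_{l=1}^L\rho_q(E^l)\le R.$$

*The rank equals $R$ for a.e. $\theta$ if and only if every $E^l$ is $q$-rigid.*

Complete masks give formula (1). For non-rigid masks the first inequality can be strict at every $\theta$, even if all fan-ins and fan-outs are at least $q$ (Appendix S3.2).

**Alternative interpretation.** A minimal $q$-rigid mask has exactly $q(M_l+M_{l-1}-q)$ edges. To build one, start from a complete $q\times q$ block and attach each further neuron to $q$ earlier neurons on the other side. Hence *the Hessian rank is the smallest number of weights with which that rank can be attained*. The same holds in Corollary 4 when $d=N$.

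## 5 Further results

### 5.1 Pruning a given network

The next result applies to a prescribed parameter, such as one reached during training, and also allows ReLU.

**Theorem 7.** *Let $\theta$ be a parameter of the dense network, with $\sigma$ of class $C^2$ near all pre-activations. For each layer $l$ to be pruned, suppose that $A^{l-1}$ and $B^l$ have rank $N$ and that $E^l$ is rigid at $(A^{l-1},B^l)$. Then the masked network has a parameter $\theta'$ with the same matrices $P^l$ and $B^l$ in all layers. Each of $H_{\mathcal L}$, $H_o$ and $H_f$ has the same numbers of positive and of negative eigenvalues for the masked network at $\theta'$ as for the dense network at $\theta$.*

In particular, the loss and the surviving gradient entries are unchanged. Finding $\theta'$ takes one linear system per layer.

### 5.2 The critical fan-in of random masks

A matrix with $q$ columns is in *general position* if any $q$ of its rows are independent. "With high probability" (w.h.p.) refers to $m\to\infty$ with the other parameters fixed.

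**Theorem 8.** *Fix $q\ge2$ and $k\ge1$. Let $A,B\in\mathbb R^{m\times q}$ be in general position, and let $E$ be a uniformly random $k$-regular bipartite graph on $m+m$ vertices. W.h.p., uniformly in $A$ and $B$,*

$$\operatorname{rk}Z_E(A,B)=\min\{km,\ q(2m-q)\}.$$

Together with Theorems 3, 6 and 7, this gives the following.

**Corollary 9.** *Let $L\ge3$ and let all hidden widths equal $m$. Keep the first and last layers dense, and give the others uniformly random $k$-regular masks. The following statements hold w.h.p.*

1. *Assume A1, linearly independent inputs, $d=N\ge\max(K,2)$ and $k\ge N$. Then, for a.e. $\theta$,*
$$\operatorname{rk}H_{\mathcal L}=\min\{p,\ \text{generic rank of the dense network}\}.$$
*The Hessian is non-singular for $k<2N$, and has the dense rank for $k\ge2N$.*
2. *A linear network with $XX^\top\succ0$ and $q=\min(d,K)\ge2$ has generic rank $R$ if and only if $k\ge2q$.*
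3. *Let $k\ge2N\ge4$. Fix a dense network as in Theorem 7 whose signals in the layers to be pruned are in general position. Then the conclusion of Theorem 7 holds for the random masks.*

In the first setting, random pruning loses no rank until the whole rank deficiency is used up.

## 6 Conclusion

**Summary.** Whether pruning preserves the Hessian rank is decided layer by layer, through the rigidity of the masks. For smooth saturating activations, rigidity ranks also give the exact amount lost.

**Discussion.**

*(i) Scope.* Our results concern exact rank on a given sample. They do not control the size of the eigenvalues, the norm of the weights in Theorem 7, or predictions on other inputs. Theorem 3 is most relevant to minibatch Hessians and to wide networks.

*(ii) Open cases.* We have not determined the rank for non-rigid masks in linear or ReLU networks, nor for general irregular masks with fan-ins below $N$.

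# Supplementary Material

## S1 Tools for the analysis

### S1.1 Proof of Proposition 1

Dots denote derivatives along $\theta+t\Delta$ at $t=0$. We have $\ddot{\mathcal L}=\|\dot P^L\|^2+\langle B^L,\ddot P^L\rangle$ and $\ddot P^1=0$. For $l\ge2$,

$$\ddot P^l=2\Delta^l\dot A^{l-1}+W^l\big(\sigma'(P^{l-1})\odot\ddot P^{l-1}+\sigma''(P^{l-1})\odot\dot P^{l-1}\odot\dot P^{l-1}\big).$$

Pairing with $B^l$ gives

$$\langle B^l,\ddot P^l\rangle-\langle B^{l-1},\ddot P^{l-1}\rangle=2\langle V^l,\dot A^{l-1}\rangle+\langle\sigma''(P^{l-1})\odot C^{l-1},\dot P^{l-1}\odot\dot P^{l-1}\rangle.$$

Summing over $l$ proves (2). ∎

### S1.2 Proof of Lemma 2

By the constant rank theorem, $\nabla f$ is near $\theta$ a submersion onto a manifold $\mathcal Y$. Let $\theta'$ lie in the fibre through $\theta$. Since the Hessian is symmetric, the tangent space of the fibre at $\theta'$ is

$$\ker\nabla^2f(\theta')=(\operatorname{im}\nabla^2f(\theta'))^\perp=(T_{\nabla f(\theta)}\mathcal Y)^\perp.$$

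This space does not depend on $\theta'$. The fibre therefore coincides near $\theta$ with $\theta+\ker\nabla^2f(\theta)$. So $\nabla f(\theta+t\Delta)$ is constant for small $t$, and by analyticity for all $t$. ∎

## S2 Rank for smooth activations

Since $\sigma'$ is bounded, $C^l$ grows at most polynomially, whether viewed as a function of the weights or of $P^l$. Assumption A1 thus has the following consequence.

**(Sat)** If along a line an entry of $P^l$, with $l<L$, is a non-constant affine function of $t$, then the same entry of $B^l$ tends to zero at one end of the line.

### S2.1 The signals are generic

**Lemma S1.** *Under A1 and A2, the following hold for a.e. $\theta$.*

1. *For every non-input neuron, the signals $a_u$ of its parents span $\mathbb R^N$.*
2. *No entry of any $B^l$ vanishes.*
3. *For $l\ge2$, $\operatorname{rk}Z_{E^l}(A^{l-1},B^l)=\rho_N(E^l)$.*

*Proof.* By analyticity, it suffices to verify each individual condition at one $\theta$.

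(1) The first layer is covered by A2. If the claim holds in layer $l$, then $W^l$ can be chosen to give any $P^l$. The attainable matrices $A^l$ then contain an open set, so we can make any $N$ rows independent. This proves the claim in layer $l+1$.

(2) Fix a neuron $v$ and a sample $n$. By A2 there is a path through $v$ from an input $s$ with $X_{sn}\ne0$ to an output. Set all weights off the path to zero. Choose non-zero weights along it in order, so that on sample $n$ we have $\sigma\sigma'\ne0$ at each hidden neuron of the path, and a non-zero residual at its end. Then $b_{v,n}$ is a product of non-zero factors.

(3) Start from a point satisfying (1) and (2), and vary only $W^{l-1}$ and $W^l$. By (1), the pair $(P^{l-1},P^l)$ covers a neighbourhood of its initial value.

Let $f$ be the loss as a function of $P^l$, so that $B^l=\nabla f(P^l)$. Choose a nearby $P^l$ at which $\nabla^2f$ has maximal rank and $\nabla f$ has no zero entry. If $l<L$, a non-zero null vector of $\nabla^2f$ would contradict Lemma 2 and (Sat). If $l=L$, then $\nabla^2f=I$. Thus $\nabla f$ is a local diffeomorphism there.

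It follows that $(A^{l-1},B^l)$ covers an open set. This set contains a point where $Z_{E^l}$ has maximal rank. ∎

### S2.2 Proof of Theorem 3

For a.e. $\theta$, Lemma S1 holds and the Hessian has maximal, hence locally constant, rank. Fix such a $\theta$ and a null vector $\Delta$. By Lemma 2, the gradient is constant along $\theta+t\Delta$.

We show by induction on $l$ that $P^l(t)$ and $B^l(t)$ are constant. Suppose that $A^{l-1}(t)$ is constant, as it is for $l=1$. For each $(v,u)\in E^l$, the gradient entry $\langle b_v(t),a_u\rangle$ is constant. The parents of $v$ span $\mathbb R^N$, so $B^l(t)$ is constant.

Also, $P^l(t)=P^l+tU^l$. If $l<L$, then (Sat) and Lemma S1(2) force $U^l=0$. If $l=L$, then $B^L=P^L-Y$ forces $U^L=0$. This completes the induction.

For $l\ge2$ we now have

$$B^{l-1}=\sigma'(P^{l-1})\odot(C^{l-1}+tV^l)\qquad\text{for all }t.$$

No entry of $\sigma'(P^{l-1})$ vanishes, by Lemma S1(2), so $V^l=0$. Hence $\Delta$ has the stated form.

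Conversely, every such $\Delta$ is a null vector, because (2) factors through $U^1,\dots,U^L,V^2,\dots,V^L$. The map $\Delta^1\mapsto\Delta^1X$ has rank $NM_1$, and Lemma S1(3) gives the other summands. ∎

### S2.3 Proofs of Corollaries 4 and 5

For Corollary 4, Theorem 3 gives the dense rank, and (3) shows that a non-rigid mask falls short of it. A rigid mask generically has the same image under $Z$ as the complete one. In that image, each row of $U^l$ is arbitrary and each row of $V^l$ can be non-zero. So rigid masks satisfy A2, and Theorem 3 applies.

For Corollary 5, take $k$ generic inputs and repeat them to obtain $N$. Up to a constant, $\mathcal L$ is then a positively weighted squared loss on $k$ samples, to which the proof of Theorem 3 applies unchanged. The $k$ parents of each neuron have independent signals, so $U^l=0$ implies $\Delta^l=0$. Thus the analytic function $\det H_{\mathcal L}$ of $(X,\theta)$ is not identically zero. ∎

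## S3 Rank for linear networks

### S3.1 Proof of Theorem 6

Write $W^{a:b}=W^a\cdots W^b$, with empty products equal to the identity, and let $\Omega=(W^{L:1}X-Y)X^\top$. The gradient of the dense network has blocks

$$G^l=(W^{L:l+1})^\top\,\Omega\,(W^{l-1:1})^\top.$$

Choose $j$ with $M_j=q$. Then $G^l=B_lA_l^\top$, where the following factors have $q$ columns:

$$\begin{aligned}
l>j:&\quad A_l=W^{l-1:j+1}, & B_l&=(W^{L:l+1})^\top\Omega\,(W^{j:1})^\top,\\
l\le j:&\quad A_l=W^{l-1:1}\Omega^\top W^{L:j+1}, & B_l&=(W^{j:l+1})^\top.
\end{aligned}$$

**Part 1: Upper bound.** The masked gradient has blocks $(B_lA_l^\top)|_{E^l}$. By the chain rule, the Jacobian of block $l$ has rank at most $\rho_q(E^l)$. This proves the inequalities and the necessity of rigidity.

**Part 2: Complete masks.** We find a point where the Hessian has rank $R$ and each $G^l$ has rank $q$. A linear change of $W^1$ reduces to $XX^\top=I$. As $t\to\infty$, the polynomial $t^{-2L}\mathcal L(t\theta)$ converges to $\frac12\|W^{L:1}\|^2$. By lower semicontinuity of rank, it suffices to treat this limit. Take

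$$W^l=\begin{pmatrix}I_q&0\\0&0\end{pmatrix},\qquad \Delta^l=\begin{pmatrix}S_l+T_l&F_l\\ D_l&*\end{pmatrix},$$

with $S_l$ symmetric and $T_l$ antisymmetric. Here $G^l=W^l$ has rank $q$. Expanding to second order gives the Hessian form

$$2\Big\|\sum_lS_l\Big\|^2-\sum_l\|S_l\|^2+\sum_l\|T_l\|^2+\|F_1\|^2+\|D_L\|^2+2\sum_{l<L}\operatorname{tr}(F_{l+1}D_l).$$

The $L\times L$ matrix $2\mathbf 1\mathbf 1^\top-I$ is invertible, so only the starred blocks are null. The rank is therefore $R$.

**Part 3: Rigid masks.** The tuples $(G^l)$ of rank-$q$ matrices form a manifold $\mathcal M$ of dimension $R$. By Part 2, the dense gradient attains all values in an open subset of $\mathcal M$.

The masks are rigid at the pairs $(A_l,B_l)$ exactly when restriction to the masks is injective on the tangent space of $\mathcal M$ at $(G^l)$. For $q$-rigid masks this is an open and dense condition. So there is a non-empty open set $O\subseteq\mathcal M$ of attained gradients on which it holds. The restriction of $O$ to the masks contains an $R$-dimensional manifold.

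Take a dense $\theta$ with gradient in $O$. By rigidity there are $\widetilde W^l\in\mathbb R^{E^l}$ with

$$\widetilde W^lA_l=W^lA_l,\qquad(\widetilde W^l)^\top B_l=(W^l)^\top B_l.$$

Replace each $W^l$ by $\widetilde W^l$. Induction outwards from layer $j$ shows that all products $W^{l:j+1}$ and $W^{j:l}$ are unchanged, and hence so is $\Omega$. Induction inwards from the two ends then shows that the remaining factors $A_l$ and $B_l$ are unchanged. Thus every $G^l$ is unchanged.

The image of the masked gradient map therefore contains an $R$-dimensional manifold. This map is polynomial, so its Jacobian has rank $R$ somewhere, and hence almost everywhere. ∎

### S3.2 The upper bound can be strict

Let $L=d=K=3$, with dense outer layers. The matrix $W^1$ has rows $a_1,a_2,s_1,\dots,s_t$. The second hidden layer consists of $t$ groups of three neurons, and group $i$ is fully connected to $a_1,a_2,s_i$. All fan-ins and fan-outs are at least $q=3$, and $\sum_l\rho_3(E^l)=p$.

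Write $W^{3:1}=\sum_iD_iF_iS_i$ with $3\times3$ factors, where $S_i$ has rows $a_1,a_2,s_i$. The gradients with respect to $F_i$, $D_i^\top$ and $s_i$ are

$$G_i=D_i^\top\Omega S_i^\top,\qquad G_i'=F_iS_i\Omega^\top,\qquad g_i=\Omega^\top D_iF_ie_3.$$

For invertible $\Omega$ they satisfy

$$G_i^\top G_i'\,\Omega^{-\top}(a_1\times a_2)=\det(S_i)\,S_ig_i.$$

The first two coordinates on the left are thus proportional to $(\langle a_1,g_i\rangle,\langle a_2,g_i\rangle)$. For fixed generic $(a_1,a_2,\Omega)$, which comprises 15 numbers, this gives $t$ non-trivial equations on disjoint sets of gradient entries. Hence $\operatorname{rk}H_{\mathcal L}\le p-t+15$, which is less than $p$ for $t\ge16$.

## S4 Proof of Theorem 7

In each pruned layer, use rigidity to choose $W'^l\in\mathbb R^{E^l}$ with

$$W'^lA^{l-1}=W^lA^{l-1},\qquad (W'^l)^\top B^l=(W^l)^\top B^l.$$

Keep the other layers. Forward and then backward induction shows that all $P^l$, $B^l$ and $C^l$ are unchanged.

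Regard (2) as a quadratic form in the variables $(\dot P^l,V^l)_l$. Its coefficients are the same for both networks. The values of these variables attained by perturbations form the subspace

$$\big\{(\dot P^l,V^l)_l:\ (\dot P^l-W^l\dot A^{l-1},\,V^l)\in\operatorname{im}Z^l\ \text{ for all }l\big\},$$

where $Z^l$ is the load map of layer $l$. We claim that this subspace is also the same for both networks. For unpruned layers the conditions are identical.

For a pruned layer, the image of $Z^l$ in both networks is $\{(U,V):(B^l)^\top U=V^\top A^{l-1}\}$. Indeed, it lies in this space, and both have dimension $N(M_l+M_{l-1}-N)$. The condition for that layer therefore reads

$$(B^l)^\top\dot P^l-(C^{l-1})^\top\dot A^{l-1}=(V^l)^\top A^{l-1},$$

whose coefficients are unchanged.

The two Hessians are thus pullbacks of one quadratic form under surjective linear maps. They have equally many positive and equally many negative eigenvalues. The same argument applies to $H_o$ and $H_f$ separately. ∎

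## S5 Random masks

### S5.1 Flexes and clusters

Fix $A$ and $B$ in general position. A *flex* of an edge set $F$ is a family of vectors $\alpha_u,\beta_v\in\mathbb R^q$ with

$$\langle\beta_v,a_u\rangle+\langle b_v,\alpha_u\rangle=0\qquad\text{for all }(v,u)\in F.$$

The flexes form the kernel of $Z_F^\top$. The *trivial* flexes are $\alpha_u=Ta_u$, $\beta_v=-T^\top b_v$, with $T\in\mathbb R^{q\times q}$. The set $F$ is rigid exactly when all its flexes are trivial.

The *closure* $\operatorname{cl}F$ consists of all pairs whose equation is satisfied by every flex of $F$. A *cluster* of $F$ is a maximal vertex set on which every flex agrees with some trivial flex. A *circuit* is a minimal edge set supporting a non-zero self-stress. By general position, each vertex of a circuit has degree at least $q+1$ in it.

**Lemma S2.** *A vertex outside a cluster has at most $q-1$ neighbours in it in the graph $\operatorname{cl}F$. Two clusters share at most $2(q-1)$ vertices. For fixed $\eta>0$ and large $m$:*

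1. *There are at most $3/\eta$ clusters of size at least $\eta m$, and their sizes sum to at most $3m$.*
2. *The set $\mathcal N_\eta$ of pairs in $\operatorname{cl}F$ contained in no such cluster has size at most $2\eta^{1/q}m^2$.*

*Proof.* Let a flex be given by $T$ on a cluster. If $v$ has $q$ neighbours $u$ in it, then $\beta_v+T^\top b_v$ is orthogonal to $q$ independent vectors $a_u$, so it vanishes. This holds for every flex, so $v$ belongs to the cluster. The other side is symmetric.

The values of a flex at $q$ vertices on one side determine exactly one $T$. Hence any such $q$ vertices lie in exactly one cluster. This bounds the intersections, and (1) follows by inclusion–exclusion.

For (2), call a cluster large if it has size at least $\eta m$. At most $3qm/\eta$ pairs $(v,u)\in\mathcal N_\eta$ have $u$ in a large cluster. Let $d_v$ count the neighbours of $v$ in $\operatorname{cl}F$ that lie in no large cluster. Any $q$ such vertices have fewer than $\eta m$ common neighbours, because their cluster contains all of these. Thus

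$$\sum_v\binom{d_v}{q}\le\eta m\binom mq.$$

Convexity gives $\sum_vd_v\le\eta^{1/q}m^2+qm$, and (2) follows. ∎

### S5.2 Clusters of a random graph

Let $G$ be uniformly random of degree $2q$. In the configuration model, the graph is simple with probability bounded away from zero [15]. Together with $n(n-1)\cdots(n-j+1)\ge(n/e)^j$, this gives a constant $c=c(q)$ such that every edge set $F$ satisfies

$$\Pr(F\subseteq G)\le c\,(2eq/m)^{|F|}. \tag{4}$$

There is also $\delta=\delta(q)\in(0,1)$ such that w.h.p.:

- **(a)** every vertex set $S$ with $|S|\le\delta m$ spans at most $1.1|S|$ edges;
- **(b)** at least $\delta\min(|S|,2m-|S|)$ edges leave every vertex set $S$.

For (a), inequality (4) bounds the failure probability by $c\sum_{1\le s\le\delta m}(c'(s/m)^{0.1})^s=o(1)$. Property (b) follows from the spectral gap [16]. By (a), every circuit of $G$ has more than $\delta m$ edges.

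**Lemma S3.** *Fix $\gamma\in(0,1)$. W.h.p., no $F\subseteq G$ with $|G\setminus F|\le q^2+1$ has a cluster of size between $\gamma m$ and $(2-\gamma)m$.*

*Proof.* Let $t=\lceil48q/(\delta\gamma)\rceil$. Constants $\gamma=\eta_1>\dots>\eta_{t+1}>0$ will be chosen below. Suppose that (b) holds and that $F$ has such a cluster $S_1$.

By Lemma S2, for some $j\le t$ the clusters with size in $[\eta_{j+1}m,\eta_jm)$ have total size at most $3m/t$. List the clusters of size at least $\eta_jm$, beginning with $S_1$, and assign each of their $O(1)$ shared vertices to the first one containing it. We obtain disjoint sets $S_1,\dots,S_h$ with $h\le3/\eta_j$. Let $S_0$ be the set of remaining vertices.

Consider the families $(\alpha,\beta)$ that agree with a trivial flex on each of $S_1,\dots,S_h$. They form a space of dimension at most $q|S_0|+hq^2$, which contains all flexes of $F$. Within it, the flexes are cut out by a subset $F_0\subseteq F$ of at most that many edges. Consequently *the partition and $F_0$ determine the flexes of $F$, and hence $\mathcal N_{\eta_{j+1}}$.*

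Now count edge ends at $S_0$ and on the boundary of $S_1$. At least $q|S_0|+\delta\gamma m/2$ edges of $G$ lie inside none of $S_1,\dots,S_h$. At most $6qm/t+O(1)$ of these lie outside $F$ or inside a cluster of size at least $\eta_{j+1}m$. So, for large $m$, the graph $G$ contains $F_0$ and at least $s=\lceil\delta\gamma m/4\rceil$ further edges from $\mathcal N_{\eta_{j+1}}$.

Apply (4), and sum over $j$, the partition, $F_0$ and those $s$ edges. Since $\sum_{F_0}(2eq/m)^{|F_0|}\le e^{2eqm}$, the probability is at most

$$c\sum_{j=1}^t(1+3/\eta_j)^{2m}\,e^{2eqm}\Bigg(\frac{16e^2q\,\eta_{j+1}^{1/q}}{\delta\gamma}\Bigg)^{s}.$$

This tends to zero if each $\eta_{j+1}$ is chosen small enough in terms of $\eta_j$. ∎

**Lemma S4.** *Let $J$ be empty, or consist of $q^2+1$ independent uniform edges of $G$. For every $\varepsilon>0$, w.h.p. either $G\setminus J$ is rigid or $|\operatorname{cl}(G\setminus J)|\le\varepsilon m^2$.*

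*Proof.* Choose $\gamma<\delta$ with $2\gamma^{1/q}<\varepsilon$. If the closure is larger than $\varepsilon m^2$, Lemmas S2 and S3 give a cluster whose complement $S$ has fewer than $\gamma m$ vertices.

W.h.p. $J$ is a matching. By Lemma S2, the degrees in $G[S]$ are then at least $q+1\ge3$, except at endpoints of $J$, where they are at least 2. By (a), each component of $G[S]$ meets $J$ and has at most $2.5|J|$ vertices. It also contains a cycle.

By (4), the expected number of cycles of bounded length is $O(1)$. So w.h.p. no edge of $J$ lies within bounded distance of one. Hence $S$ is empty, and $G\setminus J$ is rigid. ∎

### S5.3 Proof of Theorem 8

**Part 1: A switching inequality.** Let $J$ be as in Lemma S4. Draw two further independent uniform edges $e_1=(v_1,u_1)$ and $e_2=(v_2,u_2)$ of $G$, and replace them by $(v_2,u_1)$ and $(v_1,u_2)$.

Outside an event of probability $O(1/m)$, this is a measure-preserving involution that fixes $G\setminus(J\cup\{e_1,e_2\})$. Given $G$ and $J$, the pair $(v_2,u_1)$ is uniform on $[m]^2$. Therefore

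$$\Pr\big(e_1\in\operatorname{cl}(G\setminus(J\cup\{e_1,e_2\}))\big)\le\frac{\mathbb E\,|\operatorname{cl}(G\setminus J)|}{m^2}+o(1). \tag{5}$$

**Part 2: Every circuit contains almost all edges.** Take $J$ random. W.h.p. $G\setminus J$ has $q(2m-q)-1$ edges, too few to be rigid. By Lemma S4, the right side of (5) is $o(1)$.

Suppose that (a) holds and that some circuit misses at least a fraction $\gamma$ of the edges of $G$. With conditional probability at least $(\delta/2q)\gamma^{q^2+2}$, this circuit contains $e_1$ and avoids $J$ and $e_2$. The event in (5) then occurs. Hence, for every fixed $\gamma>0$, w.h.p. no such circuit exists.

**Part 3: Rigidity at $k=2q$.** The self-stresses of $G$ form a space of dimension at least $2qm-q(2m-q)=q^2\ge2$. So $G\setminus\{e_2\}$ contains a circuit. Choose one independently of $e_1$. By Part 2, it contains $e_1$ w.h.p.

With $J$ empty, the left side of (5) therefore tends to 1. Thus $|\operatorname{cl}G|>m^2/2$ w.h.p., and Lemma S4 shows that $G$ is rigid.

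**Part 4: Other degrees.** For $k\le2$ there are no circuits, since $q\ge2$. For $k\ge3$, an event holds w.h.p. for the uniform $k$-regular bipartite graph if and only if it does so for the union of $k$ uniformly chosen disjoint perfect matchings [17].

By the van der Waerden permanent bound, between $(1-j/m)^m\,m!$ and $m!$ perfect matchings avoid a given $j$-regular bipartite graph. So the first $k'$ of $k$ disjoint matchings have a law within constant factors of the model with $k'$ matchings.

For $k>2q$, the first $2q$ matchings are already rigid w.h.p., by Part 3. For $3\le k<2q$, the first $k$ of $2q$ matchings miss a fixed fraction of the edges. By Part 2 they contain no circuit w.h.p., so their rank is $km$.

The argument applies to every sequence of pairs $(A,B)$ in general position, which gives the uniformity. ∎
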